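# Exactly Robust Priors and Efficient Inference in Two-Way Logit Panels with a Bounded Number of Observations per Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known robust priors for nonlinear panels with individual and time effects cancel the leading incidental parameter bias, and they need many observations on every effect. We study the two-way logit model without this requirement. For every pattern of observed cells we construct a proper prior, free of the outcomes, whose integrated score is exactly unbiased. Such priors exist if and only if an integrality condition holds, and the condition fails for multinomial and three-way models. Our main result is a Bernstein–von Mises theorem, with an efficient normal limit for the posterior mean, on well-connected designs in which every effect may enter only a bounded number of observations. That number must exceed a constant, and a random fraction of the cells, which may vanish, is set aside. The design need not contain any short cycle. The proof rests on a central limit theorem for sparse binary tables with given margins.

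## 1. Introduction

Additive two-way effects are the usual way to control for heterogeneity in data on individuals and periods, workers and firms, or students and test items. In nonlinear models they create the incidental parameter problem of Neyman and Scott (1948). Its severity depends on the number of observations per effect. When that number is large, the bias is small and can be expanded and removed. When it is bounded, no effect can be estimated consistently and the expansion has no small parameter.

Yan, Zhang, Chen, Li and Fernández-Val (2026) treat the first case by integrating the effects out against a *robust prior*. For the logit model with strictly exogenous regressors, their prior does not involve the outcomes. It centers the posterior mean correctly when the panel is balanced and $N$ and $T$ grow at the same rate. They obtain a fixed-$T$ result only for Gaussian autoregressions, and they leave unbalanced panels open.

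This paper asks whether a prior can remove the whole bias in a nonlinear two-way model, and whether the resulting posterior supports ordinary inference when *both* sets of effects are poorly estimated. For the logit model we answer both questions.

The first result holds in finite samples. For every set of observed cells there is a proper prior, free of the outcomes, under which the integrated score has mean zero at all parameter values. Any such prior makes the integrated likelihood proportional to the likelihood conditional on the row and column totals. We characterize the discrete exponential families that admit one. The two-way binary logit does, while the two-way multinomial logit and the three-way binary logit do not.

The second result is the main one. On well-connected designs with $n$ cells, the posterior for the common parameter is asymptotically normal. Its mean is $\sqrt n$-consistent, asymptotically normal and efficient. The number of effects may be proportional to $n$, and $N/T$ is unrestricted.

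An unbiased score does not by itself give this conclusion. Conditioning on the margins couples all the cells. In a sparse design, the outcomes can be rearranged with fixed margins only along cycles, and every cycle may have length of order $\log n$ or more. We handle this dependence by adding a little noise to the margins. Given the noisy margins, the table is a monomer–dimer system, whose cumulants are easy to bound. We then show that the noise does not change the limit law. That step combines a Poincaré inequality for stable polynomials with a construction that carries each perturbation along a short path of outcomes.

The limit theory has two restrictions. The number of observations per effect must exceed a constant, which our proof makes large. Also, each cell is set aside with a randomly drawn probability, which may tend to zero. We have not been able to remove this step.

**Literature review.** The paper draws on three lines of work.

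The first concerns bias correction. Lancaster (2002) and Arellano and Bonhomme (2009) develop robust priors for one-way panels. Rice (2004) gives mixing distributions that reproduce the conditional likelihood in one-way Rasch and matched case-control models, and this is the closest precedent for Theorem 1. With two-way effects, Fernández-Val and Weidner (2016) and Yan et al. (2026) let $N$ and $T$ grow proportionally. Czarnowske and Stammann (2026) allow unbalanced panels in which each unit is in the design for a fixed fraction of the periods. The higher-order corrections of Bonhomme, Jochmans and Weidner (2026) still require consistent estimates of the effects.

The second concerns conditioning, which goes back to Andersen (1970) and Chamberlain (1980) in one-way panels. Charbonneau (2017), Graham (2017) and Jochmans (2018) condition within tetrads. In a two-way panel this requires fully observed $2\times2$ subtables. Dano, Honoré and Weidner (2025) study identification from general differencing patterns, and Bartolucci, Pigini and Valentini (2024) compute the full conditional estimator by simulation. We know of no earlier limit distribution for that estimator on connected designs with bounded degrees and no short cycles.

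The third supplies our tools. These are the theory of stable polynomials (Borcea, Brändén and Liggett, 2009; Anari et al., 2019) and the matching recursion of Heilmann and Lieb (1972). Central limit theorems for monomer–dimer systems appear in Godsil (1981) and Lam and Sen (2022), but do not cover exact margins. Jerrum and Sinclair (1989) and Gamarnik and Katz (2010) use short augmenting paths to compare exact and relaxed matching counts. Setting aside a random fraction of cells is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

**Outline of the paper.** Section 2 sets up the model. Section 3 states the results, and Section 4 applies them to particular models and designs. Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Estimators

### 2.1 Model

Let $E\subset\{1,\dots,N\}\times\{1,\dots,T\}$ be the set of observed cells, with $n=|E|$. We regard $E$ as the edge set of a bipartite graph $G=(V,E)$ whose vertices are the individuals and the periods. The degree $d_v$ is the number of observations on the effect of vertex $v$.

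Given regressors $x_e\in\mathbb R^k$ and effects $\phi=(\alpha',\gamma')'$, the binary outcomes are independent, with

$$
\Pr(Y_e=1)=p_e=\frac{\exp(x_e'\beta+\alpha_i+\gamma_t)}{1+\exp(x_e'\beta+\alpha_i+\gamma_t)},\qquad e=(i,t).\tag{2.1}
$$

We write $q_e=1-p_e$. The dimension $k$ and the true value $\beta_0$ are fixed. The effects may depend on the regressors in any way.

Estimation uses a set of retained cells $E'=E\setminus F$, with $F$ specified below. Say that cell $(i,t)$ is *owned* by $i$ if $Y_{it}=1$ and by $t$ if $Y_{it}=0$. Let $S_v$ count the retained cells owned by $v$. The vector $S=(S_v)_{v\in V}$ is equivalent to the row and column totals, and it is sufficient for $\phi$. The conditional log-likelihood is the concave function

$$
\mathcal L(\beta)=\sum_{e\in E'}Y_ex_e'\beta-\ln Z_\beta(S),\qquad Z_\beta(s)=\sum_{y:\,S(y)=s}\exp\Big(\sum_{e\in E'}y_ex_e'\beta\Big).
$$

### 2.2 Estimators and exact corrections

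A prior for the effects is a family $\Pi_\beta$ of finite measures. It may depend on the regressors and on $E'$, but not on the outcomes. The integrated likelihood is

$$m_\beta(y)=\int P_{\beta,\phi}(y)\,\Pi_\beta(d\phi).$$

We call the prior **exactly robust** if $m_\beta(y)$ is positive and differentiable in $\beta$, and

$$
\mathbb E_{\beta,\phi}\big[\partial_\beta\ln m_\beta(Y)\big]=0\qquad\text{for all }\beta\text{ and all }\phi.
$$

Let $\pi(\beta)$ be a possibly improper prior density that is bounded, and is positive and continuous at $\beta_0$. The posterior density of $\beta$ is proportional to $\pi(\beta)m_\beta(Y)$. We study its mean $\widehat\beta^E$ and the maximizer $\widehat\beta^I$ of $m_\beta(Y)$.

### 2.3 Notation and Assumptions

Let $P$ be the transition matrix of simple random walk on $G$, and let $\lambda(G)$ be its second largest eigenvalue. This is the measure of connectivity used for linear models by Jochmans and Weidner (2019). The unit vector at $v$ is $\delta_v$.

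Unless stated otherwise, expectations are taken at the true parameters and are conditional on the regressors. Define

$$
U_n=\tfrac1{\sqrt n}\,\partial_\beta\mathcal L(\beta_0),\qquad W_n(\beta)=-\tfrac1n\,\partial_{\beta\beta'}\mathcal L(\beta),\qquad \overline W_n=\mathbb E[W_n(\beta_0)\mid F].
$$

**Assumption 2.1 (Panel Models).** Fix $0<M<\infty$ and let $n\to\infty$.

1. *(Index)* For every $e=(i,t)\in E$, $\|x_e\|\le M$ and $|x_e'\beta_0+\alpha_i+\gamma_t|\le M$.
2. *(Design)* $\min_vd_v\ge d_0$ and $\lambda(G)\le\lambda_0$. The constants $d_0<\infty$ and $\lambda_0>0$ are chosen in the Appendix and depend only on $M$.
3. *(Thinning)* A rate $\tau$ is drawn uniformly from an interval $I_n\subset[0,1/2]$ of length at least $n^{-1/100}$. Given $\tau$, each cell is placed in $F$ independently with probability $\tau$. These draws are independent of the data.

**Assumption 2.2 (Information).** For some $c_0>0$, $\overline W_n\succeq c_0I_k$ with probability tending to one.

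**Remark 1.** The degrees may stay bounded or diverge, and they may be very unequal.

The researcher can always enforce the thinning condition. Taking $I_n=[0,\eta_n]$, with $\eta_n\to0$ slowly, discards a vanishing fraction of the data. Alternatively, $F$ may represent random nonresponse. Taking $I_n=[0,1/2]$ and applying Markov's inequality then gives our results for all nonresponse rates outside a set of vanishing Lebesgue measure, with nothing further discarded. That set may depend on the design, the regressors and the parameters.

Lemma 3.1 gives primitive conditions for Assumption 2.2.

## 3. Characterization of the Exactly Robust Priors

### 3.1 Exactly robust priors for generic models

We first work in a larger class of models. Let $\mathcal Y\subset\mathbb Z^m$ be finite, let $D$ be an integer matrix, and let

$$
P_{\beta,\phi}(y)\propto\exp(y'X\beta+\phi'Dy),\qquad y\in\mathcal Y.\tag{3.1}
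$$

**Theorem 1.** In model (3.1):

1. A prior is exactly robust if and only if $m_\beta(y)=c(Dy)\,P_\beta(y\mid Dy)$ for a positive function $c$ that does not depend on $\beta$.
2. An exactly robust prior exists for every regressor matrix $X$ if and only if
$$
\{z\in\operatorname{conv}\mathcal Y:Dz=s\}=\operatorname{conv}\{y\in\mathcal Y:Dy=s\}\quad\text{for all }s\in D\mathcal Y.\tag{3.2}
$$
In that case $\Pi_\beta$ can be taken to be a probability measure with finite support.
3. Condition (3.2) holds in the two-way logit model (2.1), on every set of cells.

**Remark 2.** Under any exactly robust prior, $\ln m_\beta(Y)$ equals $\mathcal L(\beta)$ up to a term free of $\beta$. All such priors therefore give the same posterior for $\beta$, and $\widehat\beta^I$ is the full conditional maximum likelihood estimator.

The prior built in the proof puts its mass on extreme values of $\phi$. It serves to eliminate the effects, and it should not be used for inference about them.

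### 3.2 A target-centered expansion for sparse designs

The next theorem takes the place of the Laplace approximation. It allows arbitrary bounded regressors.

**Theorem 2.** Suppose Assumption 2.1 holds. For every $r<\infty$, the following three quantities tend to zero in probability:

1. $\displaystyle\sup_{\|u\|\le r}\Big|\mathbb E\big[e^{\mathrm iu'U_n}\mid F,S\big]-e^{-u'\overline W_nu/2}\Big|$;
2. $\displaystyle\sup_{\|h\|\le r}\Big|\mathcal L(\beta_0+h/\sqrt n)-\mathcal L(\beta_0)-h'U_n+\tfrac12h'\overline W_nh\Big|$;
3. $\displaystyle\sup_{\|h\|\le r}\big\|W_n(\beta_0+h/\sqrt n)-\overline W_n\big\|$.

**Remark 3.** Part 1 is a central limit theorem for a linear statistic of a binary table, conditional on a number of exact constraints that can be proportional to the number of cells. The theorem holds along every sequence of designs, regressors and effects that satisfies Assumption 2.1. The convergence is therefore uniform over them.

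The information is nondegenerate when the regressors have some idiosyncratic variation.

**Lemma 3.1.** Suppose Assumption 2.1 holds almost surely. Suppose also that the $x_e$ are independent, with $\operatorname{Var}(x_e)\succeq\sigma^2I_k$ for a fixed $\sigma>0$ on at least one third of the cells. Then Assumption 2.2 holds, however the effects depend on the regressors.

The regressors need not be identically distributed, and those on the other cells may be nonrandom. By conditioning on alternate observations, the lemma also covers regressors that are independent across individuals and Markov over time, provided the conditional variances are bounded below.

### 3.3 Asymptotic Distribution and Inference

**Theorem 3.** Suppose Assumptions 2.1 and 2.2 hold and the prior is exactly robust.

1. For $\widehat\beta=\widehat\beta^E$ and for $\widehat\beta=\widehat\beta^I$,
$$
\sqrt n(\widehat\beta-\beta_0)=\overline W_n^{-1}U_n+o_P(1),\qquad \overline W_n^{1/2}\sqrt n(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I_k).
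$$
Moreover, $W_n(\widehat\beta)-\overline W_n=o_P(1)$.
2. The total variation distance between the posterior law of $\sqrt n(\beta-\widehat\beta^E)$ and $\mathcal N(0,\overline W_n^{-1})$ tends to zero in probability.
3. Given $F$, let $\psi(Y;\beta)\in\mathbb R^k$ be any estimating function based on the retained cells. Suppose it is differentiable in $\beta$, has mean zero for all $(\beta,\phi)$, and has a nonsingular expected Jacobian. Then its sandwich variance is at least $(n\overline W_n)^{-1}$.

**Remark 4.** Wald intervals and equal-tailed credible intervals thus have correct asymptotic coverage. By Theorem 2, the score and likelihood ratio statistics for $\beta=\beta_0$ are asymptotically $\chi^2_k$.

Part 3 is the classical bound of Godambe (1976), and it is the sense in which we use the word efficient. What is new is that the bound is attained. The bound refers to the retained sample.

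## 4. Specific Models and Designs

### 4.1 Balanced and sparse panels

A balanced panel has $\lambda(G)=0$. The design condition then holds whenever $\min(N,T)\ge d_0$, with no restriction on $N/T$.

Next, let each individual be seen in $d_1$ periods and each period contain $d_2$ individuals, with $d_1$ and $d_2$ fixed. For a uniformly drawn design of this kind,

$$\lambda(G)\le d_1^{-1/2}+d_2^{-1/2}+o_P(1)$$

(Brito, Dumitriu and Harris, 2022). The design condition holds once $d_1$ and $d_2$ are large constants. Here there are $n/d_1+n/d_2$ effects, and the number of fully observed $2\times2$ subtables is bounded in probability.

The bipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak (1988) give deterministic examples. They have fixed degree $d$, satisfy $\lambda(G)\le2/\sqrt d$, and have no cycle shorter than a multiple of $\log n$. On these designs, conditioning on the margins of any subtable of bounded size leaves no information, yet Theorem 3 applies.

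### 4.2 Three-way and multinomial logit panels

Take a $2\times2\times2$ binary panel with three additive effects, and set all one-way totals equal to one. Let $z$ equal $1/2$ on the four cells with even coordinate sum and zero elsewhere. This array has the required totals. Every binary table with these totals consists of two opposite cells, and one of them has odd coordinate sum. Hence (3.2) fails.

Now take the multinomial logit of Yan et al. (2026), with $N=T=3$, three alternatives and alternative-specific two-way effects. Let every alternative occur once in each row and once in each column, so that the outcomes form a Latin square. Let $z$ split each cell equally among the alternatives listed in

$$
\begin{pmatrix}\{1\}&\{2,3\}&\{2,3\}\\ \{2,3\}&\{1,2\}&\{1,3\}\\ \{2,3\}&\{1,3\}&\{1,2\}\end{pmatrix}.
$$

Then $z$ has the required totals, but no Latin square respects these lists. A first row $(1,2,3)$ forces two 1s in the second row, and a first row $(1,3,2)$ forces two 1s in the third. Again (3.2) fails. Two regressors suffice to move the indices along the ray used in the proof of Theorem 1.

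In both models there are therefore regressors for which no prior is exactly robust, although a conditional likelihood exists.

### 4.3 Guidance for Practitioners

The prior never has to be evaluated, because inference uses only $\mathcal L(\beta)$. Form a square matrix with one row for each retained cell and $S_v$ columns for each vertex $v$. In row $e=(i,t)$, put $\exp(x_e'\beta)$ in the columns of $i$, one in the columns of $t$, and zero elsewhere. Its permanent is $Z_\beta(S)\prod_vS_v!$.

Hence $\mathcal L(\beta)$ can be approximated to any inverse-polynomial additive error in randomized polynomial time (Jerrum, Sinclair and Vigoda, 2004). Bartolucci et al. (2024) describe a practical simulation method. Standard errors come from $W_n(\widehat\beta)$, which is $n^{-1}$ times the conditional variance of $\sum_{e\in E'}x_eY_e$ at $\widehat\beta$.

## 5. Concluding Remarks

In the two-way logit model a prior can remove the incidental parameter bias exactly. On well-connected designs the resulting posterior gives normal and efficient inference, even when no effect can be estimated consistently.

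We do not know whether Theorem 2 holds with $F$ empty on every design that satisfies the other conditions, or how small $d_0$ can be. We also leave aside average partial effects, which in general are only partially identified in short logit panels (Davezies, D'Haultfœuille and Laage, 2021).

## Appendix A. Stable Polynomials and Matchings: A Toolkit

A real polynomial $g(z)$ is *stable* if it has no zero with $\operatorname{Im}z_v>0$ for all $v$. Products and positive rescalings of the variables preserve stability.

If $g$ is stable, factoring it in the variable $z_v$ shows that $\operatorname{Im}(\partial_vg/g)\le0$ on that region. For $a,b\ge0$ and real $c$, the function $c+(a\partial_ug+b\partial_vg)/g$ therefore has nonpositive imaginary part. By the open mapping theorem it vanishes nowhere or everywhere. Thus

$$
(c+a\partial_u+b\partial_v)\,g\ \text{ is stable or identically zero.}\tag{A.1}
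$$

We use two published results.

**(P1)** If a stable polynomial has nonnegative coefficients, its homogenization is stable. Polarization also preserves stability. Polarization replaces $z_v^j$ by the average of all products of $j$ distinct variables among $m$ new copies of $z_v$, where $m$ is at least the degree in $z_v$ (Borcea, Brändén and Liggett, 2009, Section 4).

**(P2)** Let $A$ be a random set of fixed size $m\ge1$ with a stable generating polynomial. Consider the chain that deletes a uniformly chosen element of $A$ and then redraws $A$ given what remains. Its spectral gap is at least $1/m$ (Anari et al., 2019, Theorem 1.1; homogeneous stable distributions are strongly log-concave). Equivalently, with $a$ uniform in $A$,

$$\operatorname{Var}f(A)\le m\,\mathbb E\operatorname{Var}\big(f(A)\mid A\setminus\{a\}\big).$$

**Lemma A.1.** Let $B$ be a random vector in $\mathbb Z_+^V$ with finite support and a stable generating polynomial. For every $f:\mathbb Z_+^V\to\mathbb R$,

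$$
\operatorname{Var}f(B)\le\mathbb E\sum_vB_v\,[f(B)-f(B-\delta_v)]^2.
$$

The values of $f$ outside the support of $B$ are arbitrary. We will choose them to make the right side small.

*Proof.* Let $m$ be the degree of the polynomial. The case $m=0$ is trivial. Add a coordinate $B_0=m-\sum_vB_v$. Give each $v\in V\cup\{0\}$ a set of $m$ labels, and select $B_v$ of them uniformly. The selected labels form a set $A$ of size $m$, whose generating polynomial is stable by (P1).

Regard $f$ as a function of a set of labels, through its counts on $V$. A conditional mean is the best predictor, so (P2) gives

$$\operatorname{Var}f\le m\,\mathbb E[f(A)-f(A\setminus\{a\})]^2.$$

The label $a$ belongs to $v$ with probability $B_v/m$, and labels of $0$ contribute nothing. ∎

For a finite graph $K$ with complex edge weights, let $\mathcal Z(K)$ be the sum over all matchings of the product of their weights. The next lemma is a variant of the Heilmann–Lieb argument.

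**Lemma A.2.** Let $\Lambda\ge1$. Suppose that every weight has argument at most $1/(2\Lambda)$ in absolute value, and that the moduli of the weights at each node sum to at most $\Lambda$. Then $\mathcal Z(K)\ne0$. For every node $w$, the ratio $\mathcal Z(K)/\mathcal Z(K-w)$ has real part at least one and argument in $[-\pi/4,\pi/4]$.

*Proof.* We use induction on the number of nodes. With weights $a_{ww'}$, the ratio equals $1+\zeta$, where

$$\zeta=\sum_{w'}a_{ww'}\frac{\mathcal Z(K-w-w')}{\mathcal Z(K-w)}.$$

By induction, $|\zeta|\le\Lambda$ and $|\arg\zeta|\le\pi/4+1/(2\Lambda)<\pi/2$. Hence $\operatorname{Re}\zeta\ge0$ and

$$|\operatorname{Im}\zeta|-\operatorname{Re}\zeta\le\sqrt2\,\Lambda\sin\big(1/(2\Lambda)\big)<1.$$

Both claims about $1+\zeta$ follow. ∎

## Appendix B. Regularity of the Design

Let $\rho=1/(1+e^M)$, so that $p_e,q_e\ge\rho$. Write $\operatorname{vol}(A)=\sum_{v\in A}d_v$ and $\mu(A)=\operatorname{vol}(A)/(2n)$. Thus $\mu$ is the stationary law of $P$.

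Orient each retained edge away from its owner. Put $Q(v,u)=1/d_v$ if a retained edge points from $v$ to $u$, and $Q(v,u)=0$ otherwise. Then $Q^j(v,u)$ is the probability that simple random walk from $v$ follows the orientation for $j$ steps and ends at $u$.

**Lemma B.1.** Fix $a>0$, and put $\ell=\lfloor a\ln n\rfloor$ and $\Gamma=\sum_{j=0}^{\ell-1}Q^j$. Let $d_0$ be large enough and $\lambda_0$ small enough, depending only on $a$ and $M$. Then, with probability $1-O(n^{-2})$, every vertex $v$ satisfies one of the following:

(a) the set $A_v=\{u:\Gamma(v,u)\ge n^{-a}\mu(u)\}$ has $\mu(A_v)\ge7/8$;

(b) $\Gamma(v,u)\ge n^{-a}d_u$ for every $u$ reachable from $v$ by a directed path, including $u=v$.

The same holds with all edges reversed.

*Proof.* Put $c=\rho/8$, $b=c/20$ and $\theta=c^2/64$, and take $\lambda_0\le\theta$. Given $\tau$, the edges are independent, and each is retained and points in a prescribed direction with probability at least $4c$. We use nothing else about them, so the proof also covers the reversed orientation.

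We have $|V|\le2n/d_0$. Since the neighbors of $v$ lie on one side of $G$, we also have $n\ge d_0d_v$, and so $\mu(v)\le1/(2d_0)$.

Apart from $1$ and $-1$, the spectrum of $P$ on $L^2(\mu)$ lies in $[-\lambda_0,\lambda_0]$. Write $e(A)$ and $e(A,A')$ for the numbers of edges of $G$ within $A$ and between $A$ and $A'$. The spectral decomposition gives

$$
\begin{aligned}
e(A)&\le\tfrac12\big(\mu(A)+\lambda_0\big)\operatorname{vol}(A),\\
e(A,A')&\ge2n\Big(2\mu(A)\mu(A')-\lambda_0\sqrt{\mu(A)\mu(A')}\Big),\\
\|Pf\|_2&\le\sqrt2+\lambda_0\|f\|_2.
\end{aligned}\tag{B.1}
$$

In the second line $A$ and $A'$ lie on opposite sides. In the third, $f$ is a probability density with respect to $\mu$.

*Step 1) A large core.* The construction follows Alon and Kahale (1997). Call $v$ *bad* if fewer than $2cd_v$ retained edges leave it. By Chernoff's bound this has probability at most $e^{-cd_v/2}$. These events are independent on each side of $G$, so

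$$\Pr(\text{all of }A\text{ is bad})\le e^{-c\operatorname{vol}(A)/4}.$$

The bad set therefore has measure at most $c/8$, except with probability $2^{|V|}e^{-c^2n/16}$. This is exponentially small for large $d_0$.

Start from the bad set, and repeatedly add any vertex $v$ that has more than $cd_v$ neighbors in the current set. Let $A$ be the current set, or one of its connected components in $G$. Counting the edges that each added vertex brings gives

$$c\operatorname{vol}(A\setminus\text{bad})\le e(A).$$

By (B.1), bad vertices make up at least half the volume of $A$ whenever $\mu(A)\le c/2$.

If the current set has measure at most $c/4$, one addition leaves its measure at most $c/2$. The last observation then bounds that measure by $c/4$ again. So the final set $A^*$ has measure at most $c/4$, and each of its components is at least half bad by volume.

Call $V\setminus A^*$ the *core*. Each core vertex $v$ has at least $cd_v$ edges pointing from it into the core.

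*Step 2) Small components outside the core.* For large $d_0$, a fixed set $A$ is at least half bad with probability at most

$$2^{|A|}e^{-c\operatorname{vol}(A)/8}\le e^{-2b\operatorname{vol}(A)}.$$

Let $g_j(v)$ be the sum of $e^{-b\operatorname{vol}}$ over the subtrees of $G$ rooted at $v$ with depth at most $j$. Then

$$g_{j+1}(v)\le e^{-bd_v}\prod_{w\sim v}\big(1+g_j(w)\big).$$

By induction, $g_j\le b/2$ as soon as $e^{-bd_0/2}\le b/2$. Every connected set has a spanning tree. A union bound therefore shows that, except with probability $n^{-2}$, every component of $A^*$ has volume at most $(3/b)\ln n$.

*Step 3) Spreading within the core.* Start at a core vertex $v_0$, and at each step follow a uniformly chosen edge pointing into the core. This chain has kernel at most $Q/c\le P/c$. Let $f_j$ be its density at time $j$. Then $\|f_0\|_2\le\sqrt{2n}$, and (B.1) gives

$$\|f_{j+1}\|_2\le\sqrt2/c+(\lambda_0/c)\|f_j\|_2.$$

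Hence $\|f_{j_0}\|_2\le4/c$ at $j_0=\lceil\ln(2n)/(2\ln(c/\lambda_0))\rceil$. By the Paley–Zygmund inequality, the set $A^0=\{f_{j_0}\ge1/2\}$ has measure at least $\theta$. It lies on one side of $G$, and on it

$$Q^{j_0}(v_0,u)\ge c^{j_0}\mu(u)/2.$$

*Step 4) Reaching most vertices.* By (B.1), any two sets on opposite sides with measure at least $\theta$ are joined by at least $2\theta^2n$ edges. Except with probability $2^{|V|+1}e^{-c\theta^2n}$, every such pair has at least $4c\theta^2n$ retained edges in each direction.

For a set $A$ on one side with $\mu(A)\ge\theta$, let $A^+$ consist of the vertices $u$ that receive at least $c\theta^2d_u$ edges from $A$. The other vertices on the opposite side receive at most $c\theta^2n$ such edges in total, so their measure is below $\theta$. Thus $\mu(A^+)\ge1/2-\theta$.

If $Q^j(v_0,\cdot)\ge\kappa\mu$ on $A$, then $Q^{j+1}(v_0,\cdot)\ge\kappa c\theta^2\mu$ on $A^+$. Applying this twice, starting from $A^0$, covers a set of measure at least $1-2\theta\ge7/8$.

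*Step 5) Collection.* A simple path inside a component of $A^*$ has at most $3\ln n/(bd_0)$ vertices. Because $\ln d/d$ is decreasing for $d\ge3$, the product of their inverse degrees is at least $n^{-3\ln d_0/(bd_0)}$.

If $v$ cannot reach the core, this gives (b) for large $d_0$. Otherwise, follow a directed path from $v$ to its first core vertex and continue as in Steps 3 and 4. For large $d_0$ and small $\lambda_0$, the total length is below $\ell$ and the total factor multiplying $\mu(u)$ is at least $n^{-a}$, for all large $n$. This gives (a). ∎

## Appendix C. Proof of the Main Results

### Proof of Theorem 1

Write $\mathcal S=D\mathcal Y$ and $Z_\beta(s)=\sum_{Dy=s}e^{y'X\beta}$. The normalizing constant in (3.1) is $\mathcal N_\beta(\phi)=\sum_sZ_\beta(s)e^{\phi's}$.

*Part 1.* We have $m_\beta(y)=P_\beta(y\mid Dy)\,c_\beta(Dy)$, where

$$c_\beta(s)=\int P_{\beta,\phi}(DY=s)\,\Pi_\beta(d\phi).$$

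The conditional score has mean zero. Exact robustness therefore says that

$$\sum_sZ_\beta(s)\,e^{\phi's}\,\partial_\beta\ln c_\beta(s)=0\quad\text{for all }\phi.$$

The functions $\phi\mapsto e^{\phi's}$ are linearly independent, so this holds if and only if $c_\beta$ does not depend on $\beta$.

*Part 2, necessity.* Suppose (3.2) fails at $s$. By separation, there are a point $z\in\operatorname{conv}\mathcal Y$ with $Dz=s$ and a vector $x$ such that $x'z\ge1+x'y$ for all $y\in\mathcal Y$ with $Dy=s$.

Take $X=x$ and $\beta>0$. Since $\mathcal N_\beta(\phi)\ge\exp(\beta x'z+\phi's)$, we have

$$P_{\beta,\phi}(DY=s)\le|\mathcal Y|e^{-\beta}\quad\text{for every }\phi.$$

An exactly robust prior has total mass $\sum_{s'}c(s')$, which does not depend on $\beta$. Letting $\beta\to\infty$ gives $c(s)=0$, a contradiction.

*Part 2, sufficiency.* Fix $\beta$ and drop it from the notation. The function

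$$J(s)=\max\{z'X\beta:\ z\in\operatorname{conv}\mathcal Y,\ Dz=s\}$$

is concave and polyhedral on $\operatorname{conv}\mathcal S$. It therefore has a supergradient $\xi_r$ at each $r\in\mathcal S$. We take the one of least norm, which is measurable in $\beta$. By (3.2),

$$J\le\ln Z\le J+\ln|\mathcal Y|\quad\text{on }\mathcal S.$$

Put $K=\ln(4|\mathcal Y|^2)$, and for $r,s\in\mathcal S$ define

$$
A_{rs}=\exp\big(-K\|s-r\|^2-\xi_r'(s-r)\big)\,\frac{Z(s)}{Z(r)}.
$$

Then $A_{rr}=1$, and $0<A_{rs}\le1/(4|\mathcal Y|)$ for $r\ne s$. The off-diagonal entries of each column sum to at most $1/4$. By the Neumann series, the system $\sum_ra_rA_{rs}=1$, $s\in\mathcal S$, has a solution with $|a_r-1|\le1/3$ for all $r$.

Let $\Pi_\beta$ place at $\phi_r=2Kr-\xi_r$ the positive mass

$$
\frac{a_r\exp(K\|r\|^2-\phi_r'r)\,\mathcal N(\phi_r)}{Z(r)\sum_{s'}\exp(K\|s'\|^2)}.
$$

Since $\|r\|^2+2r'(s-r)=\|s\|^2-\|s-r\|^2$, we obtain

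$$
c_\beta(s)=\frac{e^{K\|s\|^2}}{\sum_{s'}e^{K\|s'\|^2}}\sum_ra_rA_{rs}=\frac{e^{K\|s\|^2}}{\sum_{s'}e^{K\|s'\|^2}}.
$$

This is free of $\beta$ and sums to one over $s$. So $\Pi_\beta$ is an exactly robust probability measure.

*Part 3.* Here $\operatorname{conv}\mathcal Y$ is the unit cube and $D$ is the incidence matrix of a bipartite graph. Such a matrix is totally unimodular, so the polytope $\{0\le z\le1:Dz=s\}$ has integer vertices for every integer $s$ (Hoffman and Kruskal, 1956). ∎

### Proof of Theorem 2

Choose $a>0$ with $a(1+\ln(2/\rho))=0.01$. Take $\ell$, $\lambda_0$ and $d_0\ge13$ as in Lemma B.1.

*Step 1) Noisy margins.* Put $\varepsilon_1=n^{-0.04}$ and $\varepsilon_2=n^{-0.08}$. Mark each cell as *erased* independently with probability $\varepsilon_1$. Erasure is a device of the proof and is unrelated to $F$. The *state* $\omega_e$ consists of $Y_e$ and this mark. For large $n$, each of the two unerased states has probability at least $\rho/2$.

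We use three versions of the margins:

- $S^0=S$.
- $S^1_v$ counts the retained, unerased cells owned by $v$.
- $S^2=S^1+B$, where the $B_v$ are independent Poisson variables with means $\varepsilon_2d_v$.

Let $\mathcal F=\sigma(\tau,F,(\omega_e)_{e\in F})$. Each $S^1_v$ is a binomial thinning of $S^0_v$. Hence, given $\mathcal F$, the sequence $Y,S^0,S^1,S^2$ is a Markov chain.

Put

$$L=n^{-1/2}\sum_{e\in E}x_e(Y_e-p_e),$$

so that $U_n=L-\mathbb E[L\mid\mathcal F,S]$. Fix $\xi\in\mathbb R^k$, let $f$ be $\cos(\xi'L)$ or $\sin(\xi'L)$, and define

$$H_j=\mathbb E[f\mid\mathcal F,S^j]=f_j(S^j),\qquad j=0,1,2.$$

The functions $f_j$ depend on $\mathcal F$. By the Markov property,

$$\mathbb E(H_j-H_{j+1})^2=\mathbb E\operatorname{Var}(H_j\mid\mathcal F,S^{j+1}),\qquad j=0,1.$$

Steps 2 to 4 show that both quantities tend to zero.

*Step 2) Thinning bounds the influence of single cells.* Fix $j\in\{0,1\}$. For $A\subset E$, let $H^A(\omega)$ be the value of $H_j$ when $F=A$. It is the conditional expectation of $f$ given the states in $A$ and the counts over $E\setminus A$. Equivalently, we condition on the states in $A$ and the counts over all of $E$. These $\sigma$-fields increase with $A$.

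The polynomial $\Phi(\tau)=\mathbb E[(H^F)^2\mid\tau]$ takes values in $[0,1]$. Differentiating, and using orthogonality of martingale increments,

$$
\Phi'(\tau)=\sum_e\mathbb E\big[(H^{F\cup\{e\}}-H^{F\setminus\{e\}})^2\mid\tau\big].
$$

Its average over $\tau\in I_n$ is therefore at most $n^{0.01}$.

Let $\omega^e$ be $\omega$ with coordinate $e$ redrawn independently. The counts over $E\setminus(F\cup\{e\})$ are the same for $\omega$ and $\omega^e$. Hence

$$|H^{F\cup\{e\}}(\omega)-H^{F\cup\{e\}}(\omega^e)|\le M\|\xi\|/\sqrt n.$$

Define $\mathcal E_e=\mathbb E[1\{e\notin F\}(H^F(\omega)-H^F(\omega^e))^2]$. Inserting $H^{F\cup\{e\}}(\omega)$ and $H^{F\cup\{e\}}(\omega^e)$ gives

$$
\sum_e\mathcal E_e\le6n^{0.01}+3M^2\|\xi\|^2.\tag{C.1}
$$

We next extend this bound to changes along a walk. Let $J\subset E$ have at most $\ell$ elements. A *$J$-reset* of $\omega$ replaces some coordinates in $J\setminus F$ by unerased states. Let $\operatorname{osc}_J(\omega)$ be the largest change in $H^F$ that a $J$-reset produces.

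Changing one coordinate at a time gives

$$\operatorname{osc}_J(\omega)^2\le\ell\sum_{e\in J}\sum_{\omega'}\operatorname{osc}_{\{e\}}(\omega')^2,$$

where $\omega'$ runs over the distinct $J$-resets of $\omega$. The configurations $\omega$ that can be reset to a given $\omega'$ have total probability at most $(2/\rho)^\ell\Pr(\omega')$. Also, $\mathbb E\operatorname{osc}_{\{e\}}^2\le(2/\rho)\mathcal E_e$. Thus

$$\mathbb E\operatorname{osc}_J^2\le\ell\,(2/\rho)^{\ell+1}\sum_{e\in J}\mathcal E_e.$$

Let $J_v$ be the edge set of an independent $\ell$-step simple random walk on $G$ started at $v$. Let $O_v$ be the average of $\operatorname{osc}_{J_v}^2$ over that walk. By stationarity, $\sum_vd_v\Pr(e\in J_v)\le2\ell$. Combining this with (C.1) and the choice of $a$,

$$
\ell n^a\sum_vd_v\,\mathbb EO_v=O(n^{0.03}).\tag{C.2}
$$

We use (C.2) with $j=0$ in Step 3 and with $j=1$ in Step 4.

*Step 3) Erasing counts has a negligible effect.* Condition on $\mathcal F$. The generating polynomial of $S$ is

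$$g_0(z)=\prod_{e=(i,t)\in E'}(p_ez_i+q_ez_t),$$

which is stable. Given $S^1=s$, the vector $S-S^1$ has a fixed total, and it equals $b$ with probability proportional to $\Pr(S=s+b)\prod_v(s_v+b_v)!/b_v!$. Its generating polynomial is thus proportional to $(\prod_v\partial_v^{s_v})g_0$, which is stable by (A.1).

Lemma A.1 and the identity $\mathbb E[S_v-S_v^1\mid\mathcal F,S]=\varepsilon_1S_v$ give

$$
\mathbb E(H_0-H_1)^2\le\varepsilon_1\,\mathbb E\sum_vS_v\,[f_0(S)-f_0(S-\delta_v)]^2.\tag{C.3}
$$

We are free to define $f_0(s)$ when $s$ has total $|E'|-1$. Let $R(s)$ be the set of vertices $u$ for which $s+\delta_u$ is a possible value of $S$. Let $f_0(s)$ be a $\mu$-weighted median of the numbers $f_0(s+\delta_u)$, $u\in R(s)$.

We claim that $R(S-\delta_v)$ is the set $R$ of vertices reachable from $v$. Reversing a directed path from $v$ to $u$ changes $S$ to $S-\delta_v+\delta_u$, which gives one inclusion. For the other, no edge leaves $R$. So $\sum_{w\in R}S_w$ is the number of retained edges inside $R$, which is its smallest possible value. Hence $S-\delta_v+\delta_u$ is impossible for $u\notin R$.

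By the definition of a median, at least half of the $\mu$-mass of $R$ consists of vertices $u$ with

$$|f_0(S)-f_0(S-\delta_v+\delta_u)|\ge|f_0(S)-f_0(S-\delta_v)|.$$

In case (a) of Lemma B.1, these vertices meet $A_v$ in measure at least $7/8-1/2>1/4$. In case (b), any one of them has $\Gamma(v,u)\ge n^{-a}$. In either case,

$$
[f_0(S)-f_0(S-\delta_v)]^2\le4n^a\sum_{u\in R}\Gamma(v,u)[f_0(S)-f_0(S-\delta_v+\delta_u)]^2\le4\ell n^aO_v.
$$

The last inequality holds because a directed walk from $v$ to $u$ contains a directed path from $v$ to $u$, and reversing that path is a reset of edges of the walk.

The exceptional event in Lemma B.1 contributes $O(1/n)$ to (C.3), since $|f_0|\le1$ and $\sum_vS_v\le n$. As $S_v\le d_v$, the bound (C.2) gives $\mathbb E(H_0-H_1)^2=O(n^{-0.01})$.

*Step 4) Adding counts has a negligible effect.* Given $\mathcal F$, the generating polynomial of $S^1$ is

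$$g_1(z)=\prod_{e=(i,t)\in E'}\big(\varepsilon_1+(1-\varepsilon_1)(p_ez_i+q_ez_t)\big).$$

Given $S^2=s$, the vector $B$ equals $b$ with probability proportional to $\Pr(S^1=s-b)\prod_v(\varepsilon_2d_v)^{b_v}/b_v!$. Up to a constant and a positive rescaling of the variables, its generating polynomial is $g_1(\partial)\prod_vz_v^{s_v}$. This is stable by (A.1). Since $B$ is independent of $(\mathcal F,S^1)$, Lemma A.1 gives

$$
\mathbb E(H_1-H_2)^2\le\varepsilon_2\sum_vd_v\,\mathbb E\Delta_v^2,\qquad\Delta_v=f_1(S^1)-f_1(S^1+\delta_v).\tag{C.4}
$$

If $s$ is not a possible value of $S^1$, we define $f_1(s)=f_1(s-\delta_u)$. Here $u$ is the first vertex, in a fixed order, for which $s-\delta_u$ is possible. If there is no such vertex, we put $f_1(s)=0$.

Apply Lemma B.1 to the reversed orientation, ignoring the erasure marks. For the rest of this step $\Gamma$ and $A_v$ refer to that orientation. Let $R$ be the set of vertices that have a directed path to $v$ in the original orientation. Let $m_u$ be the number of retained erased edges at $u$.

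Consider a walk that starts at $v$, moves against the orientation for fewer than $\ell$ steps, and then crosses a retained erased edge. Stop it at the first erased edge it meets, and let $w$ be the vertex from which it enters that edge. The earlier part of the walk contains an unerased directed path from $w$ to $v$.

Reverse that path, and reset the erased edge so that it is unerased and owned by $w$. The net effect is to change $S^1$ to $S^1+\delta_v$. Therefore

$$
\Delta_v^2\sum_u\Gamma(v,u)\frac{m_u}{d_u}\le\ell O_v.\tag{C.5}
$$

There are three cases.

- *Case (a).* The set $A_v$ touches at least $7n/8$ edges. Except with exponentially small probability $|F|\le5n/8$, and then at least $n/4$ of these edges are retained. The marks are independent of $(Y,F)$. By Chernoff's bound and a union bound over $v$, at least $\varepsilon_1n/8$ of them are erased, except with probability $O(n^{-2})$. The sum in (C.5) is then at least $\varepsilon_1n^{-a}/16$.

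- *Case (b), with $m_u>0$ for some $u\in R$.* The sum in (C.5) is at least $n^{-a}$.

- *Case (b), with $m_u=0$ throughout $R$.* Every retained edge touching $R$ is unerased and is owned by a vertex of $R$. So $\sum_{w\in R}S^1_w$ has its largest possible value. Thus $S^1+\delta_v$ is impossible, and the vertex $u$ used to define $f_1(S^1+\delta_v)$ lies in $R$. Reversing any directed path from $u$ to $v$ produces $S^1+\delta_v-\delta_u$. Hence $n^{-a}\Delta_v^2\le\Gamma(v,u)\Delta_v^2\le\ell O_v$.

In all cases $\Delta_v^2\le16\,\varepsilon_1^{-1}\ell n^aO_v$. By (C.2) and (C.4), $\mathbb E(H_1-H_2)^2=O(n^{-0.01})$.

*Step 5) The law given the noisy margins is Gaussian.* Condition on $\mathcal F$, and let $\kappa_s(z)$ be the cumulant generating function of $\sum_{e\in E'}x_eY_e$ given $S^2=s$.

Build a bipartite graph with one node for each retained cell and $s_v$ *slots* for each vertex $v$. Join cell $e=(i,t)$ to every slot of $i$ and to every slot of $t$, with respective weights

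$$
\frac{1-\varepsilon_1}{\varepsilon_1\varepsilon_2d_i}\cdot\frac{p_ee^{z'x_e}}{p_ee^{z'x_e}+q_e},\qquad\frac{1-\varepsilon_1}{\varepsilon_1\varepsilon_2d_t}\cdot\frac{q_e}{p_ee^{z'x_e}+q_e}.
$$

Let $\mathcal Z_s(z)$ be its matching sum. Unmatched cells represent erased cells, and a matched cell is owned by the vertex of its slot. There are $s_v!/(s_v-S_v^1)!$ ways to assign slots to the unerased cells owned by $v$. This reproduces the Poisson factor $1/B_v!$. Hence

$$
e^{\kappa_s(z)}=\frac{\mathcal Z_s(z)}{\mathcal Z_s(0)}\prod_{e\in E'}\big(p_ee^{z'x_e}+q_e\big).
$$

Let $\mathcal B=\{s:0\le s_v\le2d_v\text{ for all }v\}$. Since $\Pr(B_v>d_v)\le(3\varepsilon_2)^{d_0}$ for large $n$, and $d_0\ge13$, we have $\Pr(S^2\in\mathcal B)\to1$.

Put $\Lambda=8/(\varepsilon_1\varepsilon_2)=8n^{0.12}$. There is a constant $c_1=c_1(M)>0$ such that, for complex $z$ with $\|z\|\le c_1/\Lambda$, each weight at a slot of $v$ has modulus at most $2/(\varepsilon_1\varepsilon_2d_v)$ and argument at most $1/(2\Lambda)$ in absolute value. Lemma A.2 then applies for every $s\in\mathcal B$.

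Removing the slots one at a time, of which there are at most $4n$, shows that $\kappa_s$ is holomorphic on this ball, with

$$|\operatorname{Im}\kappa_s|=O(n),\qquad|\operatorname{Im}(\kappa_s-\kappa_{s-\delta_v})|\le\pi/4.$$

By the Borel–Carathéodory and Cauchy inequalities, the third derivatives of $\kappa_s$ are $O(n\Lambda^3)$ on the ball of half the radius. Put $\widetilde m=\mathbb E[L\mid\mathcal F,S^2]$ and $\widetilde W(s)=n^{-1}\partial_{zz'}\kappa_s(0)$. Since $\Lambda^3/\sqrt n\to0$, a Taylor expansion at $z=\mathrm i\xi/\sqrt n$ gives

$$
\mathbb E[e^{\mathrm i\xi'L}\mid\mathcal F,S^2]=\exp\big(\mathrm i\xi'\widetilde m-\tfrac12\xi'\widetilde W(S^2)\xi\big)+o_P(1).\tag{C.6}
$$

The same inequalities show that $\widetilde W(s)$ changes by $O(\Lambda^2/n)$ when $s$ moves by one unit within $\mathcal B$. Truncate each $S^2_v$ at $2d_v$, and apply the Efron–Stein inequality to the independent variables $\omega_e$ and $B_v$. The entries of $\widetilde W$ at the truncated vector have conditional variance $O(\Lambda^4/n)=o(1)$. Thus, for an $\mathcal F$-measurable matrix $W^*$,

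$$
\widetilde W(S^2)=W^*+o_P(1).\tag{C.7}
$$

*Step 6) Final collection.* Let $\nu_n$ be the law of $L$ given $(\mathcal F,S)$. By Steps 3 and 4, its characteristic function also satisfies (C.6), for each $\xi$. By dominated convergence, the integral of the absolute error over $\|\xi\|\le1$ is $o_P(1)$.

Hoeffding's inequality gives $\sup_n\mathbb Ee^{(r+1)\|L\|}<\infty$. Hence $\int e^{(r+1)\|l\|}\nu_n(dl)$, $\widetilde m$ and $\widetilde W(S^2)$ are all $O_P(1)$.

Consider any deterministic sequence of laws, vectors and matrices for which these three quantities are bounded and the integrated error tends to zero. Every subsequence has a further subsequence along which all three objects converge. The limiting characteristic function is analytic and agrees with a Gaussian one on the unit ball, so the limit law is that Gaussian, possibly degenerate.

The characteristic functions then converge uniformly on compact sets. By uniform integrability, the log moment generating functions and their first two derivatives converge uniformly on $\|h\|\le r$. Returning to the random sequence, we obtain

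$$
\ln\int e^{h'l}\nu_n(dl)=h'\widetilde m+\tfrac12h'\widetilde W(S^2)h+o_P(1),\tag{C.8}
$$

together with two derivatives, uniformly on $\|h\|\le r$. The approximation of the characteristic function is also uniform on compact sets.

Now

$$\mathcal L(\beta_0+h/\sqrt n)-\mathcal L(\beta_0)=h'L-\ln\int e^{h'l}\nu_n(dl).$$

So $U_n=L-\widetilde m+o_P(1)$, and all three claims hold with $\widetilde W(S^2)$ in place of $\overline W_n$.

It remains to replace that matrix. By (C.7) and (C.8), $W_n(\beta_0)=W^*+o_P(1)$. Let $W_n^\circ$ be a conditionally independent copy of $W_n(\beta_0)$ given $\mathcal F$. The difference $W_n(\beta_0)-W_n^\circ$ tends to zero in probability. It is bounded in $L^2$, because $\mathbb E\|W_n(\beta_0)\|^2\le\mathbb E\|L\|^4$. Therefore

$$\mathbb E\|W_n(\beta_0)-\overline W_n\|\le\mathbb E\|W_n(\beta_0)-W_n^\circ\|\to0.\qquad∎$$

### Proof of Lemma 3.1

Generate $Y_e$ as follows. With probability $2\rho$ toss a fair coin, and otherwise draw a Bernoulli variable with mean $(p_e-\rho)/(1-2\rho)$. Let $J$ be the set of retained cells with $\operatorname{Var}(x_e)\succeq\sigma^2I_k$ at which the fair coin is used. This set is independent of the regressors, and $|J|\ge\rho n/4$ with probability tending to one.

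Let $S_J$ be the margins of the fair coins $Y_J$, and put

$$C_J=\mathbb E[\operatorname{Var}(Y_J\mid J,S_J)\mid J].$$

This matrix depends on neither the regressors nor the effects. Conditioning further on $J$ and on the outcomes outside $J$ reduces an expected conditional variance. So, with $X_J$ the matrix of regressors on $J$,

$$
n\overline W_n\succeq\mathbb E[X_J'C_JX_J\mid x,F].\tag{C.9}
$$

Fix $J$ with $|J|\ge\rho n/4$. The entropy of $S_J$, in bits, is at most

$$\sum_v\log_2(d_v+1)\le2n\log_2(d_0+1)/d_0.$$

We take $d_0$ large enough that this is at most $0.1|J|$. The entropy of $Y_J$ given $S_J$ is then at least $0.9|J|$.

Add independent uniform $[0,1]$ noise to each coordinate of $Y_J$. The resulting differential entropy equals the discrete entropy. The Gaussian law maximizes entropy for a given covariance, and $\log\det$ is concave. Hence

$$\tfrac12\log_2\det\big(2\pi\mathrm e\,(C_J+I/12)\big)\ge0.9|J|.$$

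Let $\vartheta$ be the fraction of eigenvalues of $C_J$ that exceed $1/12$. The average eigenvalue is at most $1/4$, so Jensen's inequality gives

$$1.8\le\log_2(2\pi\mathrm e/6)+\vartheta\log_2(3/\vartheta).$$

This forces $\vartheta\ge1/25$. Thus $12C_J$ dominates an orthogonal projection $P_J$ of rank at least $|J|/25$.

Given $J$, the matrix $X_J'P_JX_J$ has mean at least $\sigma^2\operatorname{rank}(P_J)I_k$. Its entries are quadratic forms in independent bounded vectors, with a matrix of norm one, so their variances are $O(n)$. Hence, for some $c_2>0$, $X_J'C_JX_J\succeq c_2nI_k$ with probability tending to one.

The conditional probability of this event given $(x,F)$ then exceeds $1/2$ with probability tending to one. By (C.9), Assumption 2.2 holds with $c_0=c_2/2$. ∎

### Proof of Theorem 3

*Parts 1 and 2.* By Theorem 1 we may replace $\ln m_\beta(Y)$ by $\mathcal L(\beta)$. Theorem 2 is uniform in the regressors, so it also applies when they are random.

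Put $\mathcal Q_n(h)=\mathcal L(\beta_0+h/\sqrt n)-\mathcal L(\beta_0)$. This function is concave and vanishes at zero. We have $U_n=O_P(1)$, and $c_0I_k\preceq\overline W_n\preceq M^2I_k$ with probability tending to one.

Fix $\eta>0$. By Theorem 2(2), for all large $r$ the event

$$\max_{\|h\|=r}\mathcal Q_n(h)\le-r$$

eventually has probability at least $1-\eta$. On this event, concavity gives $\mathcal Q_n(h)\le-\|h\|$ for all $\|h\|\ge r$.

A maximizer of $\mathcal Q_n$ therefore exists with probability tending to one and is $O_P(1)$. By Theorem 2(2) it equals $\overline W_n^{-1}U_n+o_P(1)$. The same tail bound, together with the conditions on $\pi$, gives

$$
\int(1+\|h\|)\Big|\pi(\beta_0+h/\sqrt n)\,e^{\mathcal Q_n(h)}-\pi(\beta_0)\,e^{h'U_n-h'\overline W_nh/2}\Big|\,dh=o_P(1).
$$

The Gaussian integral is bounded away from zero. After normalization, the posterior of $h$ is within $o_P(1)$ of $\mathcal N(\overline W_n^{-1}U_n,\overline W_n^{-1})$, both in total variation and in its mean.

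Since $\overline W_n$ is determined by $F$ and the regressors, Theorem 2(1) gives $\overline W_n^{-1/2}U_n\xrightarrow{d}\mathcal N(0,I_k)$. Theorem 2(3) gives the claim about $W_n(\widehat\beta)$.

*Part 3.* Condition on $F$. As in the proof of Theorem 1, linear independence of exponentials implies $\mathbb E_\beta[\psi\mid S]=0$ for all $\beta$. Differentiating this identity at $\beta_0$ and taking expectations gives

$$A:=-\mathbb E\,\partial_{\beta'}\psi=\mathbb E[\psi\,\partial_{\beta'}\mathcal L].$$

The variance of $\partial_\beta\mathcal L$ is $n\overline W_n$. The matrix Cauchy–Schwarz inequality therefore gives $\operatorname{Var}\psi\succeq A(n\overline W_n)^{-1}A'$. Multiplying by $A^{-1}$ and its transpose yields the bound. ∎
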